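\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Timing Channel: Low-Rate Reliability and a Phase Transition in the Maximal Code Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider timing codes without feedback for a single-server queue with geometric or exponential service, observed for $n$ time units. Let $\kappa$ be the decay rate of the tail of the service time. We prove that the reliability function is $\kappa/2-\sqrt{R}\,(\log\frac1R)^{1/2+o(1)}$ as the rate $R$ tends to zero. With $n^\gamma$ messages the best error exponent is exactly $\frac\kappa2(1+\frac1\gamma)$ for $1\le\gamma\le3$. For larger $\gamma$ it lies between this value and $\frac\kappa2(1+\frac2\gamma)$. Consequently, the size of the largest code with error probability $e^{-nE}$ is exponential in $n$ for $0<E<\kappa/2$ and polynomial for $\kappa/2<E<\kappa$. At $E=\kappa/2$ it lies between $\exp(n^{1/4-o(1)})$ and $\exp(n^{1/3+o(1)})$.
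\end{abstract}

\section{Introduction}

A sender can communicate through a queue by choosing when its packets arrive. Anantharam and Verd\'u \cite{AV} found the capacity of the exponential server, and Bedekar and Azizo\u{g}lu \cite{BA} that of the geometric server. The finite-length problem asks for $N(\epsilon,n)$, the largest number of messages that can be sent in time $n$ with error probability below $\epsilon$. For fixed $\epsilon$, Riedl, Coleman and Singer \cite{RCS} proved a Gaussian lower bound for the geometric server. Feng, Gong and Zhang \cite{FGZ} recently obtained a Gaussian limit, with a converse, for the exponential server.

Less is known when $\epsilon$ is exponentially small. For the exponential server of rate $\mu$, Ar{\i}kan \cite{Ari} gave bounds on the reliability function $E(R)$ that agree above the critical rate $(\mu/4)\log2$. Discrete-time versions are in \cite{NB}, and versions with a packet budget are in \cite{FGZ}. Below the critical rate, Wagner and Anantharam \cite{WA} showed that $E(R)\to\mu/2$ as $R\to0$ and proved the straight-line upper bound. To our knowledge that bound has remained the best converse at low positive rates.

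There is a second gap at rate zero. A fixed number of messages can be sent with exponent $\mu$, by encoding the message in the number of packets. So the exponent falls from $\mu$ to $\mu/2$ somewhere among the subexponential code sizes. A discrete memoryless channel with no zero-error capacity has no such gap: its $M$-message exponent tends to the zero-rate exponent as $M\to\infty$ \cite{SGB}.

We address both questions for geometric and exponential servers without feedback. Write $e^{-\kappa t}$ for the tail of the service time and $e^{-F}$ for the least error probability with $e^k$ messages. Theorems \ref{thm:few} and \ref{thm:many} show that, for large $n$ and suitable constants $c,C>0$,
\begin{align*}
F&=\frac{\kappa n}{2}\Bigl(1+\chi\,\frac{\log n}{k}\Bigr)
&&\text{if }\log n\le k\le n^{\alpha},\ \alpha<\tfrac14,\\
F&=\frac{\kappa n}{2}-\chi'\sqrt{nk\log\frac nk}
&&\text{if }C(n\log n)^{1/3}\le k\le cn.
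\end{align*}
Here $1-4\alpha-o(1)\le\chi\le2+o(1)$, with $\chi\to1$ when $k\le3\log n$, and $c\le\chi'\le C(\log\log\frac nk)^{3/2}$.

The second formula determines $\kappa/2-E(R)$ at small rates up to a doubly logarithmic factor. In particular $E(R)$ has infinite slope at zero, so the straight-line bound is loose at all sufficiently small positive rates. The first formula shows that the fall from $\kappa$ to $\kappa/2$ takes place at polynomial code sizes. Together they give a phase transition of $N(\epsilon,n)$ at $\epsilon=e^{-\kappa n/2}$.

We do not determine $E(R)$ exactly at any positive rate. The exact values of $\chi'$, and of $\chi$ for $k>3\log n$, also remain open, as does the point between the two ranges of $k$ at which $F-\kappa n/2$ changes sign.

\section{Basic Definitions and Conventions}

\begin{itemize}
\item Logarithms are natural unless a base is shown. We write $\bar\mu=1-\mu$, $\mathbb{Z}_+=\{0,1,\dots\}$ and $\iota=\sqrt{-1}$.
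\item The block-length $n$ is a positive integer. The number of messages is $M$, and $k=\log M$.
\item $x\wedge x'$ is the pointwise minimum of two functions, and $\ind\{\cdot\}$ is an indicator.
\item Applied to a set, $|\cdot|$ is Lebesgue measure, or cardinality for sets of integers. Sets of times such as $\{x>x'\}$ are subsets of $[0,n)$.
\item Matrices are bold, and $\mathbf1$ is the matrix of all ones. The notation $\mathbf G\succeq0$ means that $\mathbf G$ is Hermitian and positive semidefinite. By Schur's theorem, entrywise products preserve this property.
\item $c$ and $C$ are positive constants that depend only on the service distribution. They may change from line to line.
\end{itemize}

\section{System Description and Preliminaries}

An input is a nondecreasing right-continuous function $x:[0,n]\to\mathbb Z_+$. The value $x(t)$ counts the packets that have arrived by time $t$, so the initial queue length $x(0)$ is chosen by the sender. Packet $r$ arrives at $t_r=\min\{t:x(t)\ge r\}$, with $\min\emptyset=\infty$. It leaves at
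\begin{align}
t'_r=\max(t_r,t'_{r-1})+S_r=\max_{q\le r}\,(t_q+S_q+\dots+S_r),\label{eq:queue}
\end{align}
where $t'_0=0$ and the service times $S_r$ are i.i.d.\ and independent of the input. The output is the function $y$ on $[0,n]$ that counts the departures up to time $t$. Every result below holds for both of the following servers unless stated otherwise.
\begin{itemize}
\item \emph{Geometric server.} Arrival times are integers and $P(S=s)=\mu\bar\mu^{s-1}$ for $s\ge1$, where $0<\mu<1$. Put $\kappa=\log(1/\bar\mu)$.
\item \emph{Exponential server.} Arrival times are real and $S$ is exponential with rate $\mu$. Put $\kappa=\mu$.
\end{itemize}

The geometric server is the channel of \cite{RCS}, with a departure in slot $i$ recorded at time $i+1$. That paper allows only one arrival per slot after time $0$. The restriction makes no difference. Since $S\ge1$, replacing $t_r$ by $\max(t_r,t_{r-1}+1)$ for $r=2,3,\dots$ in turn leaves every departure time unchanged.

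An output $y$ is \emph{feasible} for $x$ if $y(t)\le x(t-)$ for $0<t\le n$. Its busy time is $B(x,y)=|\{y<x\}|$. With respect to a measure that does not depend on $x$, the output has density
\begin{align}
W(y|x)=e^{-\kappa B(x,y)}\,\ind\{y\text{ is feasible for }x\}.\label{eq:W}
\end{align}
Indeed, multiplying the contributions of the successive services gives $(\mu/\bar\mu)^{y(n)}\bar\mu^{B(x,y)}$ for the geometric server and $\mu^{y(n)}e^{-\mu B(x,y)}$ for the exponential server; see also \cite{SV}.

\begin{definition}
A code of size $M$ consists of $M$ inputs and $M$ disjoint decoding sets. Its error probability is the maximum over the messages. Let $e^{-F(M,n)}$ be the infimum of the error probability over all such codes, and let $N(\epsilon,n)$ be the largest size of a code with error probability below $\epsilon$. The reliability function $E(R)$ is the limit superior or the limit inferior of $F(\lceil e^{nR}\rceil,n)/n$. Our bounds hold for both choices.
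\end{definition}

The following known result is the point of comparison. Our proofs do not use it.

\begin{theorem}
For the exponential server, $E(R)\to\mu/2$ as $R\downarrow0$.
\end{theorem}
\begin{proof}
See Wagner and Anantharam \cite{WA}.
\end{proof}

At low rates it suffices to study pairs of codewords. Let $\Omega(x,x')=\int\min\{W(y|x),W(y|x')\}$. For given codewords $x_1,\dots,x_M$, the least error probability $\epsilon$ satisfies
\begin{align}
\tfrac12\max_{i\ne j}\Omega(x_i,x_j)\le\epsilon\le M\max_{i\ne j}\Omega(x_i,x_j).\label{eq:pairs}
\end{align}
The left side is the bound for testing two hypotheses. The right side is the union bound for maximum-likelihood decoding.

Given $x$ and $x'$, let $Y$ be the random output for the input $x\wedge x'$, and define
\begin{align}
A(x,x')=\frac1n\EE\bigl[B(x,Y)-B(x',Y)\bigr],\qquad
D(x,x')=\frac1n|\{x=x'\}|.
\end{align}
We call $A\in[-1,1]$ the \emph{imbalance} of the pair and $D$ its \emph{agreement}. The next lemma is a finite-length form of the idea, introduced in \cite{WA}, that low-rate errors are governed by a distance between inputs.

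\begin{lemma}\label{lem:pair}
Let $a=|\{x>x'\}|$ and $b=|\{x<x'\}|$. If $x,x'\le K$ for an integer $K$, and $0<s\le\frac12$, then
\begin{align}
-\log\Omega(x,x')\ge\kappa\Bigl(\frac{a+b}2+\Bigl(\frac12-s\Bigr)|a-b|\Bigr)-K\log\frac Cs.\label{eq:ach}
\end{align}
For arbitrary inputs,
\begin{align}
-\log\Omega(x,x')\le\frac{\kappa n}2\Bigl(1+|A(x,x')|-\max\Bigl\{D(x,x'),\frac{\EE B(x\wedge x',Y)}n\Bigr\}\Bigr)+C\sqrt n.\label{eq:conv}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:pair}.
\end{proof}

\section{Finite-Length Scaling}

By Lemma \ref{lem:pair}, a good code uses few packets, and its pairs have small agreement and large imbalance. We first limit the imbalance. The only property of the queue needed for this is the following.

\begin{lemma}\label{lem:gram}
For any inputs $x_1,\dots,x_M$ there is a matrix $\mathbf G\succeq0$ with $\im G_{ij}=A(x_i,x_j)$ and
\begin{align}
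G_{ii}\le\Lambda_n:=4+\frac2\pi\log(1+\mu n).
\end{align}
\end{lemma}
\begin{proof}
When all inputs use the same service times, the imbalance becomes an average of comparisons between departure counts. A classical factorization of the triangular matrix \cite{Ben} turns comparisons into inner products. Appendix \ref{app:gram} has the details.
\end{proof}

That a large code contains a nearly balanced pair is the key step in Berlekamp's zero-rate converse \cite{SGB}. It can also be derived from Ramsey's theorem and a lemma of Koml\'os \cite{Kom,BGD}. We need a quantitative form, with imbalance of order $1/\log M$, that controls the agreement of the same pair.

\begin{theorem}\label{thm:bal}
Let $\mathbf G\succeq0$ be an $M\times M$ matrix with $G_{ii}\le\Lambda$. Put $A_{ij}=\im G_{ij}$ and let $\eta>0$.
\begin{enumerate}
\item[(a)] Let $\delta\ge0$, and let $\mathbf D$ be real with $D_{ii}\le1$ and $\mathbf D-\delta\mathbf1\succeq0$. If $M>(1+2/\eta)e^{\pi\Lambda/\eta}$, then $|A_{ij}|-D_{ij}<\eta-\delta$ for some $i\ne j$.
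\item[(b)] If $M>e^{\pi\Lambda/(2\eta)}$ and $|A_{ij}|\le3\eta$ for all $i,j$, then $|A_{ij}|<\eta$ for some $i\ne j$.
\end{enumerate}
\end{theorem}
\begin{proof}
The entrywise exponential of $s\re\mathbf G+\iota t\im\mathbf G$ is positive semidefinite for $|t|\le s$. Averaging over $t$ gives a bound in the style of Delsarte \cite{Del}, with the band-limited functions of Logan \cite{Log} and Bohman \cite{Boh} as test functions. See Appendix \ref{app:bal}.
\end{proof}

Next we show that counting functions with few jumps must agree often.

\begin{theorem}\label{thm:loc}
There is an absolute constant $C_0\ge1$ with the following property. Let $m$ be a power of two, and let $\ell\ge1$ and $K\ge m2^{8\ell}$ be integers. The nondecreasing functions $[0,1]\to\{0,\dots,K\}$ can be divided into at most $e^{C_0(m+\ell)}$ classes such that every finite list $x_1,x_2,\dots$ from one class satisfies
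\begin{align}
\bigl(\,|\{t\in[0,1]:x_i(t)=x_j(t)\}|\,\bigr)_{i,j}-\frac{m\ell}{12K}\,\mathbf1\succeq0.
\end{align}
\end{theorem}
\begin{proof}
Sampling at $m$ points and applying Plotkin's argument would give a constant times $m/K$. We gain the factor $\ell$ by finding $m$ intervals on which the function is unusually close to a line and which are cheap to describe. The idea is related to quantitative differentiation \cite{Dor} and to the density thresholds used in list labeling \cite{IKR}. See Appendix \ref{app:loc}.
\end{proof}

The last tool shows that Theorem \ref{thm:loc} is nearly sharp. It provides a random counting function on $L$ cells that meets any given function in about one cell. Independent symbols stacked on a staircase would need a range of order $L^2$ for this.

\begin{theorem}\label{thm:hash}
Let $\ell\ge1$, $L=2^\ell$ and $\theta=1/(16(1+\log\ell)^2)$. There are an integer $Q$ with $L\le Q\le CL\ell(1+\log\ell)$ and a random nondecreasing function $h:\{0,\dots,L-1\}\to\{0,\dots,Q-1\}$ such that, for every fixed function $g$,
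\begin{align}
\EE\,(1+\theta)^{|\{t:\,h(t)=g(t)\}|}\le1+2\theta.
\end{align}
\end{theorem}
\begin{proof}
We add independent random ramps on all dyadic blocks, with steep ramps at a sparse set of scales. See Appendix \ref{app:hash}.
\end{proof}

Take at most $T$ pairs of copies of $h$, all copies independent, and let $Z$ be the total number of cells in which the members of a pair coincide. Since $\log(1+\theta)\ge\theta/2$, Markov's inequality gives
\begin{align}
P(Z\ge4T+4k/\theta)\le e^{-2k}=M^{-2}.\label{eq:coll}
\end{align}

We can now prove the two main results.

\begin{theorem}[Few messages]\label{thm:few}
Fix $0<\alpha<\frac14$, let $\log n\le k\le n^\alpha$, and define $\chi$ by
\begin{align}
F(M,n)=\frac{\kappa n}2\Bigl(1+\chi\,\frac{\log n}k\Bigr).
\end{align}
As $n\to\infty$, uniformly in $M$,
\begin{align}
1-4\alpha-o(1)\le\chi\le2+o(1).
\end{align}
If $\log n\le k\le3\log n$, then $\chi=1+o(1)$.
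\end{theorem}

\begin{proof}
Fix a small $\zeta>0$ and let $n$ be large.

\emph{Converse.} Take the matrix of Lemma \ref{lem:gram}, and put $\eta=(2+\zeta)(\log n)/k$. Then
\[
\log(1+2/\eta)+\pi\Lambda_n/\eta\le\Bigl(\frac2{2+\zeta}+o(1)\Bigr)k<k.
\]
Theorem \ref{thm:bal}(a) with $\mathbf D=0$ and $\delta=0$ gives a pair with $|A|<\eta$. If $k\le3\log n$, put $\eta=(1+\zeta)(\log n)/k$ instead. Then $3\eta\ge1\ge|A|$ and $\pi\Lambda_n/(2\eta)<k$, so Theorem \ref{thm:bal}(b) gives such a pair. In both cases \eqref{eq:pairs} and \eqref{eq:conv} yield $F\le\frac{\kappa n}2(1+\eta)+C\sqrt n$. The last term is $o(n/k)$, which proves both upper bounds on $\chi$.

\emph{Achievability.} We want the larger of any two messages to have the larger packet count for more than half of the time. This is a relative of the $s$-increasing sequences of \cite{GL}. We obtain it by hashing prefixes, as in protocols that compare two integers \cite{Nis}.

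Identify the messages with distinct binary words of length $d=\lceil\log_2M\rceil$. Put $p=\lfloor(1-4\alpha-\zeta)\log_2n\rfloor<d$, and let $L$ be the least power of two that is at least $k\log n$. There are $d$ rounds. In round $j$ the positions $j,\dots,j+p-1$, taken cyclically, are \emph{shown}. The other positions form at most two \emph{hidden} runs in $1,\dots,d$. For every round $j$ and every binary word $u$, draw an independent copy $h_{j,u}$ of the function in Theorem \ref{thm:hash}.

For a message $w$, a round $j$ and a cell $t\in\{0,\dots,L-1\}$, form a tuple by reading $w$ from left to right. Keep each shown bit. Replace each hidden run by the single entry $h_{j,u}(t)$, where $u$ is the prefix of $w$ that ends with that run. A round has at most $Q^22^p$ possible tuples. Record the lexicographic rank of the tuple among them, which is nondecreasing in $t$. Form a second nondecreasing sequence of $L$ ranks in the same way, using the mirrored entries $Q-1-h_{j,u}(L-1-t)$.

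Concatenate these $2d$ sequences, adding $(r-1)Q^22^p$ to the $r$th one. Give each cell the duration $\lfloor n/(2dL)\rfloor$ and hold the last value until time $n$. The result is an input bounded by
\[
K=2dQ^22^p\le Ck^3(\log n)^6\,n^{1-4\alpha-\zeta}=o(n/k).
\]
Note that $k\le2dL\le K$.

Let two messages first differ at position $i$. In each of the $p$ rounds that show $i$, all earlier entries of their tuples are equal. The larger message therefore has the larger rank in all $2L$ cells. In any other round, the entries before the run containing $i$ are equal, and the entries for that run come from two independent copies of $h$. If these copies differ at $t$, then one message has the larger rank in cell $t$ and the other has it in the mirrored cell.

By \eqref{eq:coll} and a union bound, the copies can be fixed so that every pair of messages has at most $4d+4k/\theta$ coincidences in total. This is at most $L$, because $1/\theta=O((\log\log n)^2)$. Each coincidence affects two cells, so every pair satisfies
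\[
a+b\ge n\Bigl(1-\frac1d\Bigr)-CdL,\qquad|a-b|\ge\frac{n(p-1)}d-CdL.
\]
Now \eqref{eq:pairs} and \eqref{eq:ach} with $s=\zeta$ give
\[
F\ge\frac{\kappa n}2\Bigl(1+\frac{(1-2\zeta)(p-1)-1}d\Bigr)-o(n/k).
\]
Thus $\chi\ge(1-2\zeta)(1-4\alpha-\zeta)-o(1)$, and $\zeta$ is arbitrary. When $k\le3\log n$, we may also take $\alpha$ arbitrarily small.
\end{proof}

\begin{theorem}[Many messages]\label{thm:many}
There are constants $c,C>0$ such that, for all large $n$ and $C(n\log n)^{1/3}\le k\le cn$,
\begin{align}
c\sqrt{nk\xi}\le\frac{\kappa n}2-F(M,n)\le C\sqrt{nk\xi}\,(\log\xi)^{3/2},\qquad\xi=\log\frac nk.
\end{align}
\end{theorem}

\begin{proof}
By taking $c$ small in the condition $k\le cn$, we may assume that $\xi$ exceeds any given constant.

\emph{Converse.} Put $K=\lceil\sqrt{nk\xi}\rceil\le n$ and $\eta=4\pi\Lambda_n/k$. Since $\Lambda_n\ge4$,
\[
\log(1+2/\eta)+\frac{\pi\Lambda_n}\eta\le\frac k{8\pi}+\frac k4<\frac k3.
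\]
So Lemma \ref{lem:gram} and Theorem \ref{thm:bal}(a) apply to any list of at least $M^{1/3}$ codewords.

Suppose first that at least half of the codewords have $x(n/2)\ge K$. Theorem \ref{thm:bal}(a) with $\mathbf D=0$ and $\delta=0$ gives two of them, $x$ and $x'$, with $|A|<\eta$. With input $x\wedge x'$, the server either is busy throughout $[n/2,n)$ or completes its first $K$ packets. Hence
\[
\EE B(x\wedge x',Y)\ge\EE\min\{n/2,\,S_1+\dots+S_K\}\ge K\,\EE\min\{S,\tfrac12\}\ge cK.
\]

Otherwise at least half of the codewords have $x(n/2)<K$. Apply Theorem \ref{thm:loc} to their restrictions to $[0,n/2]$, rescaled to $[0,1]$. Let $m$ be the largest power of two not exceeding $k/(4C_0)$, and let $\ell=\lfloor\frac18\log_2(K/m)\rfloor$. As $e^{\xi/2}\le K/m\le n$, we have $c\xi\le\ell\le\log n=o(k)$. There are therefore at most $M^{1/2}$ classes, and one class contains at least $M^{1/3}$ codewords.

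Agreement on $[n/2,n)$ contributes a positive semidefinite matrix. So the agreement matrix of this class satisfies $\mathbf D-\delta\mathbf1\succeq0$ with
\[
\delta=\frac{m\ell}{24K}\ge\frac{cK}n.
\]
Theorem \ref{thm:bal}(a) gives a pair with $|A|-D<\eta-cK/n$.

In either case \eqref{eq:pairs} and \eqref{eq:conv} show that
\[
F\le\frac{\kappa n}2-c\sqrt{nk\xi}+C\,\frac{n\log n}k+C\sqrt n.
\]
The function $k^3\log(n/k)$ increases over the stated range of $k$. If the constant in the lower limit on $k$ is large, then $k^3\xi$ exceeds any prescribed multiple of $n\log^2n$. The last two terms are then absorbed by the second.

\emph{Achievability.} Let $L=2^\ell$ be within a factor of two of $(n/(k\xi\log^3\xi))^{1/2}$, so that $4\le\ell\le C\xi$. Put $T=\lceil k/\theta\rceil$. For each message, concatenate $T$ independent copies of $h$, adding $(r-1)Q$ to the $r$th copy. The values are bounded by
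\[
K'=TQ\le CkL\xi\log^3\xi\le C\sqrt{nk\xi}\,(\log\xi)^{3/2},
\]
and $k\le TL\le K'\le n$. Give each cell the duration $\lfloor n/(TL)\rfloor$ and hold the last value until time $n$.

By \eqref{eq:coll}, the copies can be fixed so that any two codewords agree in at most $8T$ cells. Then $a+b\ge n-TL-8n/L$ for every pair. Now \eqref{eq:pairs} and \eqref{eq:ach} with $s=\frac12$ give $F\ge\kappa n/2-C(K'+n/L)$, which is the claimed bound.
\end{proof}

\begin{corollary}\label{cor:rel}
For all sufficiently small $R>0$,
\begin{align}
c\sqrt{R\log\frac1R}\le\frac\kappa2-E(R)\le C\sqrt{R\log\frac1R}\,\Bigl(\log\log\frac1R\Bigr)^{3/2}.
\end{align}
The same bounds hold for the average error probability.
\end{corollary}
\begin{proof}
Take $k=nR+O(1)$ in Theorem \ref{thm:many}. For the average error probability, discard the worse half of the code.
\end{proof}

\begin{corollary}\label{cor:phase}
Fix $0<E<\kappa$ and write $N=N(e^{-nE},n)$. As $n\to\infty$:
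\begin{enumerate}
\item[(a)] If $E>\kappa/2$ and $\gamma=\kappa/(2E-\kappa)$, then $n^{\gamma-o(1)}\le N\le n^{2\gamma+o(1)}$. If $E>2\kappa/3$, then $N=n^{\gamma+o(1)}$.
\item[(b)] If $E=\kappa/2$, then $n^{1/4-o(1)}\le\log N\le C(n\log n)^{1/3}$.
\item[(c)] If $E<\kappa/2$, then $\liminf n^{-1}\log N>0$. If $\Delta=\kappa/2-E$ is sufficiently small, then for large $n$
\[
\frac{c\Delta^2}{\log\frac1\Delta\,(\log\log\frac1\Delta)^3}\le\frac{\log N}n\le\frac{C\Delta^2}{\log\frac1\Delta}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We have $N\ge M$ if $F(M,n)>nE$, and $N<M$ if $F(M,n)<nE$. Part (a) follows from Theorem \ref{thm:few} with $k$ a constant multiple of $\log n$; note that $E>2\kappa/3$ means $\gamma<3$. For (b), use the largest $k$ allowed in Theorem \ref{thm:few} and the smallest $k$ allowed in Theorem \ref{thm:many}. Part (c) follows by inverting the bounds of Corollary \ref{cor:rel}.
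\end{proof}

Since $F$ is nonincreasing in $M$, the two theorems also show that $F(M,n)/n\to\kappa/2$ whenever $M$ grows faster than every polynomial and slower than every exponential.

\appendices

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

An output is feasible for both $x$ and $x'$ exactly when it is feasible for $x\wedge x'$. Put
\[
B_0=B(x\wedge x',Y),\qquad U=B(x,Y)-B_0,\qquad U'=B(x',Y)-B_0.
\]
Call a time idle if $Y=x\wedge x'$ at that time. Then $U$ is the measure of the idle part of $\{x>x'\}$, and $U'$ is that of the idle part of $\{x<x'\}$. By \eqref{eq:W},
\begin{align}
\Omega(x,x')=\EE\,e^{-\kappa\max(U,U')}.\label{eq:exact}
\end{align}

To prove \eqref{eq:ach}, assume $a\ge b$. Since $(a-U)+(b-U')\le B_0\le S_1+\dots+S_K$,
\[
\max(U,U')\ge(1-s)U+sU'\ge(1-s)a+sb-(1-s)\sum_{r\le K}S_r.
\]
The expectation $\EE e^{\kappa(1-s)S}$ equals $1/s$ for the exponential server and $(e^\kappa-1)/(e^{\kappa s}-1)$ for the geometric server. Both are at most $C/s$, and \eqref{eq:ach} follows.

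To prove \eqref{eq:conv}, apply Jensen's inequality to \eqref{eq:exact}:
\[
-\log\Omega\le\frac\kappa2\Bigl(\EE(U+U')+|\EE(U-U')|+\sqrt{\Var(U-U')}\Bigr).
\]
Here $\EE(U-U')=nA$, and $U+U'$ is at most both $n-B_0$ and $n-nD$.

It remains to bound the variance. Increasing one service time by $z$ can only enlarge the set of busy times. It adds at most $z$ to their measure, because $B_0$ is the infimum over $t\in[0,n]$ of $n-t$ plus the work arriving before $t$. Thus $U-U'$ is $1$-Lipschitz in each $S_r$. It does not depend on $S_r$ when $S_1+\dots+S_{r-1}\ge n$. The Efron--Stein inequality \cite{BLM} bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Hence
\[
\Var(U-U')\le\Var(S)\sum_{r\ge1}P(S_1+\dots+S_{r-1}<n)\le(1+\mu n)\Var(S).
\]
This proves \eqref{eq:conv}. \qed

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}

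Use the same service times for all inputs, and let $Y_i$ be the output for $x_i$. The arrival times of $x_i\wedge x_j$ are the maxima of those of $x_i$ and $x_j$. By \eqref{eq:queue}, its output is therefore $Y_i\wedge Y_j$. Put $g_i(t)=\ind\{Y_i(t)=x_i(t)\}$. We have $Y_i\wedge Y_j=x_j$ exactly when $g_j=1$ and $Y_j\le Y_i$. It follows that
\begin{align}
A(x_i,x_j)=\frac1n\EE\int_0^n\bigl(g_j\ind\{Y_j\le Y_i\}-g_i\ind\{Y_i\le Y_j\}\bigr)\,dt.\label{eq:Acomp}
\end{align}
All the $Y_i$ are bounded by $V=\max\{r\ge0:S_1+\dots+S_r\le n\}$, and $\EE V=\mu n$.

Let $e_r=\binom{2r}r4^{-r}$ be the Taylor coefficients of $(1-z)^{-1/2}$, with $e_r=0$ for $r<0$. They satisfy $\sum_re_re_{q-r}=\ind\{q\ge0\}$, and $e_r^2\le1/(\pi r)$ for $r\ge1$. For $0\le p\le V$ define the real vectors
\[
u_p=(e_{p-r})_{r=0}^V,\qquad v_p=(e_{r-p})_{r=0}^V.
\]
Then $u_p\cdot v_q=\ind\{q\le p\}$, and each vector has squared norm at most $2+\pi^{-1}\log(1+V)$.

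Put $w_i(t)=u_{Y_i(t)}-\iota g_i(t)v_{Y_i(t)}$ and
\[
G_{ij}=\frac1n\EE\int_0^nw_i(t)\cdot\overline{w_j(t)}\,dt,
\]
where the bar denotes complex conjugation. This is an average of Gram matrices, and its imaginary part is \eqref{eq:Acomp}. Jensen's inequality gives $G_{ii}\le4+\frac2\pi\EE\log(1+V)\le\Lambda_n$. \qed

\section{Proof of Theorem \ref{thm:bal}}\label{app:bal}

For $|t|\le s$ we have
\[
s\re\mathbf G+\iota t\mathbf A=\frac{s+t}2\,\mathbf G+\frac{s-t}2\,\mathbf G^{\mathsf T}\succeq0.
\]
Expanding the entrywise exponential and applying Schur's theorem gives
\begin{align}
\bigl(e^{s\re G_{ij}+\iota tA_{ij}}\bigr)_{i,j}-\mathbf1\succeq0.\label{eq:schur}
\end{align}

For (b), take $s=t=\pi/(2\eta)$ and sum the entries of \eqref{eq:schur}:
\[
M^2\le\sum_{i,j}e^{s\re G_{ij}}\cos(sA_{ij}).
\]
If $\eta\le|A_{ij}|\le3\eta$ for all $i\ne j$, then no off-diagonal term is positive. This gives $M\le e^{s\Lambda}$, contrary to the hypothesis.

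For (a), take $s=\pi/\eta$ and define, by continuity at $z=\pm\eta$,
\[
\varphi(z)=\frac{\cos^2(sz/2)}{1-z^2/\eta^2},\qquad\psi(z)=\frac{\cos^2(sz/2)}{(1-z^2/\eta^2)^2}.
\]
Direct integration shows that
\[
\varphi(z)=\frac\eta4\int_{-s}^s\sin(\eta|t|)\,e^{\iota tz}dt,\qquad
\psi(z)=\Bigl(\frac\eta2\int_{-s/2}^{s/2}\cos(\eta t)\,e^{\iota tz}dt\Bigr)^2.
\]
So both are characteristic functions of probability laws on $[-s,s]$. Put
\[
\Phi_{ij}=e^{s\re G_{ij}}\varphi(A_{ij}),\qquad\Psi_{ij}=e^{s\re G_{ij}}\psi(A_{ij})\ge0.
\]
Averaging \eqref{eq:schur} over $t$ gives $\boldsymbol\Phi-\mathbf1\succeq0$ and $\boldsymbol\Psi\succeq0$. Since $\Phi_{ij}=\Psi_{ij}(1-A_{ij}^2/\eta^2)$, Schur's theorem yields
\[
\sum_{i,j}\Psi_{ij}\Bigl(D_{ij}-\delta+\frac\eta2-\frac{A_{ij}^2}{2\eta}\Bigr)
=\sum_{i,j}\Psi_{ij}(D_{ij}-\delta)+\frac\eta2\sum_{i,j}\Phi_{ij}\ge\frac\eta2M^2.
\]
The diagonal terms on the left add up to at most $Me^{s\Lambda}(1+\eta/2)<\eta M^2/2$. Hence some off-diagonal term is positive. For that pair,
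\[
D_{ij}-\delta+\frac\eta2>\frac{A_{ij}^2}{2\eta}\ge|A_{ij}|-\frac\eta2,
\]
which is the claim. \qed

\section{Proof of Theorem \ref{thm:loc}}\label{app:loc}

Fix a function $x$ and put $\beta=K/\ell$. A closed dyadic interval $I=[u,v]\subset[0,1]$ has depth $\dep(I)=\log_2(1/|I|)$ and slope $\sigma(I)=(x(v)-x(u))/|I|\ge0$. Its slope is the mean of the slopes of its halves.

\emph{Intervals on which $x$ is nearly linear.} Let $I^*$ minimize $\sigma(J)+\beta\dep(J)$ over the dyadic intervals $J\subset I$, including $I$ itself. A minimizer exists because slopes are nonnegative. With $\tau=\dep(I^*)-\dep(I)$, we have
\begin{align}
\sigma(I^*)\le\sigma(I)-\beta\tau.\label{eq:drop}
\end{align}

Write $J=I^*=[u,v]$. By minimality, every dyadic subinterval $r$ levels below $J$ has slope at least $\sigma(J)-\beta r$. Let $t$ be a dyadic rational in the interior of $J$. Each of $[u,t]$ and $[t,v]$ is a union of nonoverlapping dyadic intervals, at most one from each level $r\ge1$. Since $\sum_rr2^{-r}=2$,
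\[
x(t)-x(u)\ge\sigma(J)(t-u)-2\beta|J|,\qquad x(v)-x(t)\ge\sigma(J)(v-t)-2\beta|J|.
\]
Thus $x$ is within $2\beta|J|$ of its chord at the dyadic rationals of $J$. By monotonicity this holds on all of $J$.

\emph{A tree of such intervals.} Generation $0$ is the interval $[0,1]^*$. The children of a node with halves $I_1,I_2$ are $I_1^*$ and $I_2^*$. Each node carries its number $\tau$ from \eqref{eq:drop}. Generation $g$ consists of $2^g$ intervals with disjoint interiors. Let $\tau_g$ be the mean of $\tau$ over them.

By \eqref{eq:drop}, the mean slope falls by at least $\beta\tau_g$ on passing to generation $g$. It starts from $\sigma([0,1])\le K$ and stays nonnegative. Therefore
\begin{align}
\sum_{g\ge0}\tau_g\le\ell.\label{eq:budget}
\end{align}
A node of generation $g$ has depth $g+\rho$, where $\rho$ is the sum of $\tau$ over the node and its ancestors. By \eqref{eq:budget}, the mean of $\rho$ over any generation is at most $\ell$.

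Choose $g$ uniformly from $\{0,\dots,\ell-1\}$, and then a node of generation $g$ uniformly. Consider the subtree rooted there with $\log_2m$ further generations, so that it has $m$ leaves. The expected sum of $\tau$ over its non-root nodes is
\[
\sum_{j=1}^{\log_2m}2^j\cdot\frac1\ell\sum_{g=0}^{\ell-1}\tau_{g+j}\le2m.
\]
The expected mean of $\rho$ over its leaves is at most $\ell$. By Markov's inequality, we can fix a subtree for which these two quantities are at most $6m$ and $3\ell$.

Its root has depth at most $4\ell$. At least $m/2$ of its leaves have $\rho\le6\ell$, and each such leaf $J$ satisfies
\begin{align}
\beta|J|\ge\frac K\ell\cdot\frac{2^{-7\ell}}m\ge1.\label{eq:wide}
\end{align}

\emph{The classes.} The class of $x$ records this subtree. For each of its nodes $J=[u,v]$ it also records the integers $\lfloor x(u)/(\beta|J|)\rfloor$ and $\lfloor x(v)/(\beta|J|)\rfloor$. These confine $x(t)$, for every $t\in J$, to a known interval of length $5\beta|J|$.

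There are at most $2^{4\ell+1}(\ell2^{4\ell}+1)^2$ possibilities for the root and its two integers. The numbers $\tau$ of the other nodes form a sequence of length $2m-2$ with sum at most $6m$, which leaves at most $2^{8m}$ possibilities. Given the record of a parent $J$, a child with number $\tau$ has $2^\tau$ possible positions and length $2^{-\tau-1}|J|$. Each of its two integers then has at most $10\cdot2^\tau+2\le12\cdot2^\tau$ possible values. The number of classes is thus at most
\[
2^{4\ell+1}(\ell2^{4\ell}+1)^2\cdot2^{8m}\cdot144^{2m}\cdot8^{6m}\le e^{C_0(m+\ell)}.
\]

\emph{Agreement within a class.} Let $t$ lie in a leaf $J$ satisfying \eqref{eq:wide}. The functions of one class take at most $5\beta|J|+1\le6\beta|J|$ values at $t$. For real numbers $z_i$, the Cauchy--Schwarz inequality gives
\[
\sum_{i,j}z_iz_j\ind\{x_i(t)=x_j(t)\}=\sum_q\Bigl(\sum_{i:\,x_i(t)=q}z_i\Bigr)^2\ge\frac{(\sum_iz_i)^2}{6\beta|J|}.
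\]
The left side is nonnegative at every other $t$. There are at least $m/2$ such leaves, so its integral over $[0,1]$ is at least $\frac m{12\beta}(\sum_iz_i)^2$. \qed

\section{Proof of Theorem \ref{thm:hash}}\label{app:hash}

\emph{Construction.} Consider the dyadic blocks $I\subset\{0,\dots,L-1\}$. If $|I|=2^j$, let $m_I$ be the largest power of two that divides $j+1$. Among any $r$ consecutive levels, one has $m_I>r/2$. The sum of $m_I$ over the $\ell+1$ levels is at most $(\ell+1)(1+\log_2(\ell+1))$.

Let all $a_I,b_I$ be independent and uniform on $[0,1]$, and define the ramp
\[
R_I(t)=m_I\bigl(|I|\,a_I+(t-\min I)\,b_I\bigr),\qquad t\in I.
\]
Extend it by $0$ to the left of $I$ and by $2m_I|I|$ to the right. Each ramp is nondecreasing, and hence so is $h=\lfloor\sum_IR_I\rfloor$. Its values are less than $Q=\sum_I2m_I|I|$, and $L\le Q\le CL\ell(1+\log\ell)$.

For $t\in I$, let $f_I(t)$ be the sum of $R_H(t)$ over the blocks $H$ with $t\in H\subset I$. For the full block $I_0$, the function $\sum_IR_I$ differs from $f_{I_0}$ by a deterministic function.

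\emph{A density bound.} We define weights $w_I(\Sigma)$ for nonempty $\Sigma\subset I$. Singletons have weight $1$. Otherwise let $J$ be the smallest block containing $\Sigma$, with left half $J_0$ and right half $J_1$. Put $\Sigma_i=\Sigma\cap J_i$ and $t_i=\min\Sigma_i$ for $i=0,1$. Let $m=\max\{m_H:J\subset H\subset I\}$ and
\begin{align}
w_I(\Sigma)=\frac{2\,w_{J_0}(\Sigma_0)\,w_{J_1}(\Sigma_1)}{\max\{|J|,\ m(t_1-t_0)\}}.\label{eq:w}
\end{align}
We claim that the density of $(f_I(t))_{t\in\Sigma}$ at a point $(z_t)_{t\in\Sigma}$ is at most
\begin{align}
w_I(\Sigma)\,\nu(z_{\min\Sigma}),\label{eq:dens}
\end{align}
where $\nu$ is a probability density, depending on $I$ and $\Sigma$, with $\nu\le1/|I|$.

For a singleton this holds because $f_I(t)$ contains the independent uniform summand $m_I|I|a_I$. For larger sets we use induction on $|\Sigma|$. The vector formed by $f_{J_0}$ on $\Sigma_0$ and $f_{J_1}$ on $\Sigma_1$ has density at most
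\[
w\,\nu_0(z_{t_0})\,\nu_1(z_{t_1}),\qquad w=w_{J_0}(\Sigma_0)\,w_{J_1}(\Sigma_1).
\]
It remains to add the independent ramps $R_H$ with $J\subset H\subset I$.

If the maximum in \eqref{eq:w} is $|J|$, use $\nu_1\le2/|J|$ to remove the factor $\nu_1$. Otherwise, first add a ramp $R_H$ with $m_H=m$. The pair $(R_H(t_0),R_H(t_1))$ has density at most $1/(m^2|H|(t_1-t_0))$, and its first coordinate lies in $[0,2m|H|]$. Integrating $\nu_1$ over the second coordinate bounds the new density by
\[
\frac{2w}{m(t_1-t_0)}\cdot\frac1{2m|H|}\int_0^{2m|H|}\nu_0(z_{t_0}-u)\,du.
\]
The second factor is a probability density in $z_{t_0}$ and is at most $1/|H|$.

In both cases we now have a bound of the form \eqref{eq:dens}. Adding each remaining ramp $R_H$ convolves $\nu$ with the law of $R_H(t_0)$, whose density is at most $1/|H|$. The ramp $R_I$ is added at some stage, so finally $\nu\le1/|I|$. This proves the claim.

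The event that $h=g$ on $\Sigma$ confines $(f_{I_0}(t))_{t\in\Sigma}$ to a unit cube. Hence
\begin{align}
P(h=g\text{ on }\Sigma)\le w_{I_0}(\Sigma)/L.\label{eq:prob}
\end{align}

\emph{Summing the weights.} Let $\Gamma_I(t)$ be the sum of $\theta^{|\Sigma|}w_I(\Sigma)$ over all $\Sigma\subset I$ with $\min\Sigma=t$. We show by induction on $|I|$ that $\Gamma_I(t)\le2\theta$.

Group the sets with at least two elements according to $J$ and $t_1$. For each $r\in\{1,\dots,\ell\}$, at most one block $J$ containing $t$ lies $r-1$ levels below $I$. For that block $m\ge\max\{1,r/2\}$, and so
\[
\sum_{t_1\in J_1}\frac1{\max\{|J|,m(t_1-t)\}}\le\int_0^{|J|}\frac{du}{\max\{|J|,mu\}}=\frac{1+\log m}m\le\frac{2(1+\log r)}r.
\]
By \eqref{eq:w} and the induction hypothesis for $J_0$ and $J_1$,
\[
\Gamma_I(t)\le\theta+2(2\theta)^2\sum_{r=1}^\ell\frac{2(1+\log r)}r\le\theta+16\theta^2(1+\log\ell)^2=2\theta.
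\]
Finally, \eqref{eq:prob} gives
\[
\EE\,(1+\theta)^{|\{t:\,h(t)=g(t)\}|}=\sum_\Sigma\theta^{|\Sigma|}P(h=g\text{ on }\Sigma)\le1+\frac1L\sum_{t=0}^{L-1}\Gamma_{I_0}(t)\le1+2\theta,
\]
as required. \qed

\end{document}
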